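# Fixed points of multiconvex correspondences and systems of vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which products of finite-dimensional compact convex sets convexity in each variable can replace continuity in a fixed point theorem. First, we prove that every system of arbitrary maps with a given dependence pattern has an exact fixed point in the mean, under independent finitely supported randomizations, if and only if each cycle of the pattern passes through a polytope. Second, we deduce that a product has the fixed point property for closed-valued weakly multiconvex correspondences if and only if at most one of its factors is not a polytope. The results are applied to systems of strong vector quasi-equilibrium problems with discontinuous fuzzy constraints.

## 1. Introduction

Existence results for vector quasi-equilibrium problems usually rest on fixed point theorems, and so inherit their continuity assumptions. One way of removing these assumptions is to impose convexity on the graphs of the correspondences.

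Ding and He [2] introduced correspondences with weakly convex graph for this purpose. Patriche [9], [10] proved fixed point theorems on simplices for weakly naturally quasi-concave correspondences and proposed a two-variable notion, weak biconvexity, based on the biconvex sets of Aumann and Hart [1]. In [11] she applied both notions to strong vector quasi-equilibrium problems. Her domains are hulls of finitely many points, and her method is to interpolate between these points. This raises the following question: *how much of this finiteness is needed when convexity is assumed only in each variable separately?*

We show that one factor, and no more than one, may have infinitely many extreme points. The question has to be posed with some care, since weak biconvexity as defined in [10], [11] does not give fixed points even on a square (Example 1). We therefore require interpolation on whole finite grids, and call this property weak multiconvexity. For one variable it is the condition of Ding and He. Theorem 3 states that all closed-valued weakly multiconvex correspondences on $X_1\times\dots\times X_n$ have fixed points exactly when at most one $X_i$ is not a polytope. Thus the property holds for the product of a ball and a cube, and fails for the product of two discs.

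Behind this is a result on arbitrary maps $h$: we characterize when there are independent, finitely valued random vectors $\xi_1,\dots,\xi_n$ with $\mathbf E\,h(\xi)=\mathbf E\,\xi$. The closest results known to us are the outgoing minimax theorem of Foster and Hart [3] and the expected fixed points of Zhang et al. [14], [15]. On general convex sets, they solve this equation up to an arbitrarily small error, with no independence requirement. It is the combination of exactness and independence that depends on the geometry of the factors.

Section 2 fixes the notation and states the quoted results. Section 3 treats systems of arbitrary maps, and Section 4 treats correspondences. The application to quasi-equilibrium problems is given in Section 5.

## 2. Preliminaries and notation

A *body* is a non-empty compact convex subset of a Euclidean space. A *polytope* is the convex hull of a non-empty finite set. Throughout, $I=\{1,\dots,n\}$, each $X_i\subset E_i$ is a body and $X=\prod_{i\in I}X_i$. A *grid* is a set $G=\prod_i G_i$, where each $G_i\subset X_i$ is finite and non-empty. All correspondences have non-empty values, except for preference correspondences.

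We write $\Delta(S)$ for the set of finitely supported probability measures on $S$, $\delta_v$ for the unit mass at $v$, and $b(\nu)$ for the barycentre of $\nu$. For $\mu=(\mu_i)\in\prod_i\Delta(X_i)$ and a vector-valued map $h$ on $X$, put
$$
b(\mu)=(b(\mu_i))_{i\in I},\qquad \mathbf E_\mu h=\sum_{x\in X}\mu_1(x_1)\cdots\mu_n(x_n)\,h(x).
$$
The sum is finite, so no measurability is involved.

A correspondence $T$ on a convex set has a *weakly convex graph* [2] if, for every finite set of points $x^1,\dots,x^m$, there are $z^k\in T(x^k)$ such that
$$
\sum_k\lambda_kz^k\in T\Big(\sum_k\lambda_kx^k\Big)\tag{1}
$$
for all probability vectors $\lambda$. It is *weakly naturally quasi-concave* [9] if the coefficients on the left may be replaced by $g_k(\lambda_k)$. Here the $g_k$ are continuous, $g_k(0)=0$, $g_k(1)=1$, and $(g_k(\lambda_k))_k$ is always a probability vector. A correspondence of two variables is *weakly biconvex* [10], [11] if (1) is required only for combinations of points sharing their first coordinate or their second coordinate.

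Let $C$ be a closed convex cone in a topological vector space $Z$, and let $f$ be a correspondence with values in $Z$. As in [11], $f$ is *lower $(-C)$-continuous* if, for each $\zeta_0$ and each neighbourhood $W$ of $0$, we have $f(\zeta_0)\subset f(\zeta)+W+C$ for all $\zeta$ near $\zeta_0$. It is *properly $C$-quasiconvex* if $u\in[u_1,u_2]$ implies $f(u_1)\subset f(u)+C$ or $f(u_2)\subset f(u)+C$.

We use Kakutani's theorem [5]: a convex-valued correspondence with closed graph from a body to itself has a fixed point. We also need the following two results.

**Lemma 1** (Klee [7]). *A body is a polytope if all its images under affine maps into $\mathbb R^2$ are polytopes.*

**Lemma 2** (Shafer and Sonnenschein [12]). *For each $i\in I$, let $A_i:X\to2^{X_i}$ be upper and lower semicontinuous with non-empty closed convex values. Let $P_i:X\to2^{X_i}$ have an open graph and satisfy $x_i\notin\operatorname{co}P_i(x)$ for all $x$. Then there is $x^*\in X$ such that $x_i^*\in A_i(x^*)$ and $A_i(x^*)\cap P_i(x^*)=\emptyset$ for all $i$.*

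## 3. Mean fixed points for systems of arbitrary maps

**Definition 1.** A *mean fixed point* of a map $h=(h_i):X\to X$ is an element $\mu\in\prod_i\Delta(X_i)$ such that $\mathbf E_\mu h=b(\mu)$.

**Definition 2.** A *dependence pattern* is a family $N=(N_i)_{i\in I}$ with $i\in N_i\subset I$. A family of maps or correspondences on $X$ *follows* $N$ if its $i$-th member depends only on $(x_j)_{j\in N_i}$.

A *cycle* is a sequence of distinct indices $i_1,\dots,i_r$, with $r\ge2$, such that $i_{k-1}\in N_{i_k}$ for all $k$, where $i_0=i_r$. The *cycle condition* holds if every cycle contains an index $i$ for which $X_i$ is a polytope.

When $N_i=I$ for all $i$, the cycle condition says that at most one $X_i$ is not a polytope.

### 3.1. Existence under the cycle condition

Every linear functional attains its maximum over a polytope at a vertex. The next lemma gives a finite substitute for the vertices in any compact set. Its proof uses the classical description of total orders on $\mathbb R^d$ as lexicographic orders (see [4]); we prove the part we need.

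**Lemma 3.** *Let $K$ be a non-empty compact subset of a Euclidean space $E$. For each $x\in K$, let $S(x)$ be an arbitrary finite subset of $K$. Then there is a finite set $V\subset K$ such that, for every $p\in E$, some $v\in V$ satisfies*
$$
\langle p,z-v\rangle\le0\quad\text{for all }z\in S(v).
$$

*Proof.* We first prove a claim: if $L\subset E$ is a convex cone with $L\cup(-L)=E$, then there is $x\in K$ with $x-K\subset L$.

We use induction on $\dim E$. The case $L=E$, which includes dimension zero, is trivial. Otherwise $0$ is not an interior point of $L$, so some non-zero linear functional $\ell$ is non-negative on $L$. If $\ell(v)>0$, then $-v\notin L$, and hence $v\in L$.

Let $K'$ be the set of maximizers of $\ell$ on $K$. Apply the induction hypothesis in $\ker\ell$ to a translate of $K'$ and the cone $L\cap\ker\ell$. This gives $x\in K'$ with $x-K'\subset L$. For $z\in K\setminus K'$ we have $\ell(x-z)>0$, so $x-z\in L$ as well. The claim follows.

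Now put
$$
R(x)=\{p\in E:\langle p,x-z\rangle\ge0\text{ for all }z\in S(x)\}.
$$
Suppose that no finite family of these sets covers $E$. Then some ultrafilter $\mathcal U$ on $E$ contains $E\setminus R(x)$ for every $x\in K$. Define
$$
L=\big\{v\in E:\{p:\langle p,v\rangle\ge0\}\in\mathcal U\big\}.
$$
This is a convex cone because $\mathcal U$ is a filter, and $L\cup(-L)=E$ because $\mathcal U$ is an ultrafilter. Choose $x\in K$ with $x-K\subset L$. Then $R(x)$ is a finite intersection of members of $\mathcal U$. So $R(x)\in\mathcal U$, a contradiction. $\square$

**Lemma 4.** *Suppose that $h:X\to X$ follows a pattern satisfying the cycle condition. Then there is a grid $G$ such that:*

i) *$G_i$ is the vertex set of $X_i$ whenever $X_i$ is a polytope;*

ii) *for every $i\in I$ and $p\in E_i$, there is $v\in G_i$ such that*
$$
\langle p,h_i(v,x_{-i})-v\rangle\le0\quad\text{for all }x_{-i}\in\prod_{j\ne i}G_j.\tag{2}
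$$

*Proof.* If $X_i$ is a polytope, define $G_i$ by i). A vertex maximizing $\langle p,\cdot\rangle$ satisfies (2), whatever the other sets $G_j$ are.

There is no cycle among the remaining indices. They can therefore be ordered so that $j$ precedes $i$ whenever $j\in N_i\setminus\{i\}$. We treat them in this order. When $i$ is reached, $G_j$ is already defined for all $j\in N_i\setminus\{i\}$. For $v\in X_i$, the set
$$
S(v)=\{h_i(x):x_i=v,\ x_j\in G_j\text{ for }j\in N_i\setminus\{i\}\}
$$
is finite, since $h_i$ ignores the other coordinates. Let $G_i$ be the set given by Lemma 3. $\square$

**Theorem 1.** *Let $N$ be a dependence pattern and let $h:X\to X$ be any map. Assume that:*

i) *$h$ follows $N$;*

ii) *the cycle condition holds.*

*Then $h$ has a mean fixed point $\mu$. It can be chosen so that each $\mu_i$ is supported by at most $1+\dim X$ points, which are vertices whenever $X_i$ is a polytope.*

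*Proof.* Take $G$ from Lemma 4. For $\mu\in\prod_j\Delta(G_j)$, put
$$
\Sigma_i(\mu)=\{\nu\in\Delta(G_i):\mathbf E_{(\nu,\mu_{-i})}h_i=b(\nu)\}.
$$
The defining equation is continuous in $(\nu,\mu)$ and affine in $\nu$. Thus $\Sigma_i$ has a closed graph and convex values.

If $\Sigma_i(\mu)$ were empty, the convex hull of the finitely many vectors
$$
\mathbf E_{(\delta_v,\mu_{-i})}h_i-v,\qquad v\in G_i,
$$
would not contain $0$. Some $p$ would then have a positive scalar product with all of them. Averaging (2) with respect to $\mu_{-i}$ shows that this is impossible. Kakutani's theorem now gives a fixed point $\mu$ of $\prod_i\Sigma_i$, and $\mu$ is a mean fixed point of $h$.

Finally,
$$
0=\sum_{v\in G_i}\mu_i(v)\,\mathbf E_{(\delta_v,\mu_{-i})}(h-\mathrm{id})
$$
is a convex combination in a space of dimension $\dim X$. By Carathéodory's theorem, we can reduce the support of $\mu_i$ to at most $1+\dim X$ points while keeping this equality. We do so for each $i$ in turn. $\square$

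### 3.2. Necessity of the cycle condition

We first put an arbitrary non-polytope in a convenient position.

**Lemma 5.** *Every body which is not a polytope has an affine image $Q\subset\mathbb R^2$ such that:*

i) *$0\in Q$, and $s\le1$, $0\le t\le1$ for all $(s,t)\in Q$;*

ii) *$(s,0)\in Q$ implies $s\le0$;*

iii) *there is a non-decreasing function $\omega:(0,1]\to(0,1]$ with $\omega(\theta)\,(3,\theta)\in Q$ for all $\theta$.*

*Proof.* By Lemma 1, the body has a planar affine image $Q$ which is not a polytope. Then $Q$ has non-empty interior, and its infinitely many extreme points accumulate at a boundary point. Choose affine coordinates with this point as origin and with $(0,t_0)\in\operatorname{int}Q$ for some $t_0>0$.

Near the origin, the boundary of $Q$ is the graph of the convex function
$$
\varphi(s)=\min\{t:(s,t)\in Q\}.
$$
The domain of $\varphi$ contains a neighbourhood of $0$, and $\varphi(0)=0$. After a reflection, we may assume that there are extreme points $(s_k,\varphi(s_k))$ with $s_k\downarrow0$.

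Replace $t$ by $t-\varphi'_+(0)s$. Then $\varphi\ge0$, and $\varphi(s)/s\to0$ as $s\downarrow0$. Moreover, $\varphi(s)>0$ for $s>0$. Otherwise $\varphi$ would vanish on $[0,s]$, and the points $(s_k,\varphi(s_k))$ would not be extreme for large $k$. Positive rescalings of the two coordinates now give i) and ii).

For $\theta>0$, the ray through $(3,\theta)$ meets the segment from $(0,t_0)$ to $(s,\varphi(s))$ if $s>0$ is small. Hence it meets $Q\setminus\{0\}$. Let $\omega(\theta)$ be the largest $\lambda\in[0,1]$ such that $\lambda(3,\theta')\in Q$ for all $\theta'\in[\theta,1]$. This function is non-decreasing, and it is positive by the convexity of $Q$. $\square$

In the next construction, each index on a cycle is forced to outdo its predecessor, much as in Wald's game of naming the larger integer [13].

**Theorem 2.** *Let $N$ be a pattern for which the cycle condition fails. Then there is a map $h:X\to X$ following $N$ such that*
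$$
x\notin\operatorname{cl}\Big\{\mathbf E_\mu h:\mu\in\prod_i\Delta(X_i),\ b(\mu)=x\Big\}\quad\text{for every }x\in X.\tag{3}
$$
*In particular, $h$ has no mean fixed point.*

*Proof.* We may assume that $1,\dots,r$ is a cycle containing no polytope. Indices on it are read modulo $r$. For $i>r$, put $h_i(x)=x_i$.

For $i\le r$, let $\pi_i=(s_i,t_i):X_i\to Q_i$ be an affine surjection as in Lemma 5. Since $0\in Q_i$, the minimum of the $r$ functions in iii) is a function $\omega$ that serves for all $i$. Define on $X_i$
$$
e_i=\mathbf 1_{\{t_i=0\}},\qquad\theta_i=e_i+t_i\in(0,1],\qquad w_i=\omega(\theta_i).
$$
Below, a function with index $j$ is evaluated at $x_j$ unless another argument is shown. Choose $h_i(x)\in X_i$, depending only on $(x_{i-1},x_i)$, such that
$$
\pi_i(h_i(x))=
\begin{cases}
(1-w_i)\,\pi_i+w_i\,w_{i-1}\,(3,\theta_{i-1}),&\text{if }t_i=0,\\[2pt]
(1-w_iw_{i-1}\theta_{i-1})\,\pi_i,&\text{if }t_i>0.
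\end{cases}
$$
This is possible because both expressions are convex combinations of points of $Q_i$. We have $s_i\le0$ in the first case and $s_i\le1$ in the second. Therefore, in both cases,
$$
\begin{aligned}
t_i(h_i(x))-t_i&=w_iw_{i-1}\theta_{i-1}(2e_i-\theta_i),\\
s_i(h_i(x))-s_i&\ge w_iw_{i-1}(3e_i-\theta_{i-1}).
\end{aligned}\tag{4}
$$

Fix $\bar x\in X$ and let $b(\mu)=\bar x$. Put
$$
\alpha_i=\mathbf E_\mu w_i,\qquad\beta_i=\mathbf E_\mu(w_ie_i),\qquad\gamma_i=\mathbf E_\mu(w_i\theta_i).
$$
These numbers lie in $[0,1]$. The coordinates $i-1$ and $i$ are independent, so (4) gives
$$
\begin{aligned}
t_i(\mathbf E_\mu h_i)-t_i(\bar x_i)&=\gamma_{i-1}(2\beta_i-\gamma_i),\\
s_i(\mathbf E_\mu h_i)-s_i(\bar x_i)&\ge3\alpha_{i-1}\beta_i-\alpha_i\gamma_{i-1}.
\end{aligned}\tag{5}
$$

We next bound $\gamma_i$ from below, uniformly in $\mu$. Let $c_i=\theta_i(\bar x_i)>0$. If $t_i(\bar x_i)=0$, then $\theta_i=1$ on the support of $\mu_i$. Otherwise $\mathbf E_\mu\theta_i\ge\mathbf E_\mu t_i=c_i$. So $\mathbf E_\mu\theta_i\ge c_i$ in both cases, and the points where $\theta_i\ge c_i/2$ contribute at least $c_i/2$ to this mean. As $\omega$ is non-decreasing,
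$$
\alpha_i\ge\gamma_i\ge\frac{c_i}{2}\,\omega\Big(\frac{c_i}{2}\Big)>0.\tag{6}
$$

Suppose that $b(\mu^k)=\bar x$ and $\mathbf E_{\mu^k}h\to\bar x$. Pass to a subsequence along which all $\alpha_i,\beta_i,\gamma_i$ converge, and denote the limits by the same letters. They satisfy (6). The first line of (5) gives $2\beta_i=\gamma_i$, and the second then gives
$$
\tfrac32\,\alpha_{i-1}\gamma_i\le\alpha_i\gamma_{i-1},\qquad i=1,\dots,r.
$$
Multiplying these inequalities and cancelling the positive factor $\prod_i\alpha_i\gamma_i$, we obtain $(3/2)^r\le1$, a contradiction. $\square$

**Remark 1.** Two special cases of Theorem 1 are elementary. If all factors are polytopes, it follows from Brouwer's theorem by the usual multilinear extension (compare [14]). If $n=1$, it can be proved by induction on the faces of $X$.

The second case shows that an exact *correlated* solution always exists. The first, applied to inscribed polytopes, shows that *approximate* independent solutions always exist. Theorems 1 and 2 determine when exactness and independence can be had together.

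## 4. Fixed points of correspondences without continuity assumptions

### 4.1. Weakly multiconvex correspondences

We begin by showing that weak biconvexity has to be strengthened.

**Example 1.** Let $\tau:[0,1]\to[0,1]$ be any map without fixed points, and put
$$
T(x,y)=\big(\{\tau(x)\}\times[0,1]\big)\cup\big([0,1]\times\{\tau(y)\}\big).
$$
The selection $(\tau(x),\tau(y))$ shows that $T$ is weakly biconvex. The values of $T$ are compact, but $T$ has no fixed point, and hence no continuous selection. Since the square is the biconvex hull of its vertices, the selection principle in [10, Theorem 8], also used in [11, Section 5.1], does not hold as stated.

**Definition 3.** Let $Y$ be a body. A correspondence $T:X\to2^Y$ is called:

i) *multiconvex* if $T(\cdot,x_{-i})$ has a convex graph for every $i$ and every $x_{-i}$;

ii) *weakly multiconvex* if, for every grid $G$, there is $h:G\to Y$ such that $\mathbf E_\mu h\in T(b(\mu))$ for all $\mu\in\prod_i\Delta(G_i)$.

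For $n=1$, property ii) says that $T$ has a weakly convex graph. For $n=2$, it implies weak biconvexity. The next lemma shows, in particular, that i) implies ii).

**Lemma 6.** *Let $T:X\to2^Y$ be multiconvex, or weakly multiconvex with closed values. Then there is $h:X\to Y$ such that*
$$
\mathbf E_\mu h\in T(b(\mu))\quad\text{for all }\mu\in\prod_i\Delta(X_i).\tag{7}
$$
*If $T$ depends only on the coordinates in $J\subset I$, then $h$ can be chosen to depend only on them.*

*Proof.* If $T$ is multiconvex, any selection satisfies (7), as we see by averaging over one coordinate at a time.

In the other case, the set $H_\mu=\{h\in Y^X:\mathbf E_\mu h\in T(b(\mu))\}$ is closed in the compact product space $Y^X$. Any finitely many $\mu$ are supported by a common grid, so the sets $H_\mu$ have the finite intersection property. Any $h$ in their intersection satisfies (7).

For the last assertion, fix $c\in X$ and replace $h(x)$ by $h(x_J,c_{I\setminus J})$. Then apply (7) with $\mu_j=\delta_{c_j}$ for $j\notin J$. $\square$

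**Theorem 3.** *For bodies $X_1,\dots,X_n$, the following statements are equivalent:*

i) *at most one $X_i$ is not a polytope;*

ii) *every map $h:X\to X$ has a mean fixed point;*

iii) *every weakly multiconvex $T:X\to2^X$ with closed values has a fixed point.*

*If they hold, every multiconvex $T:X\to2^X$ has a fixed point, whether or not its values are closed. Statement* iii) *without the closedness assumption holds if and only if all the $X_i$ are polytopes.*

*Proof.* The equivalence of i) and ii) follows from Theorems 1 and 2 with $N_i=I$.

Assume ii), and let $T$ be as in Lemma 6. A mean fixed point $\mu$ of the map $h$ in (7) satisfies $b(\mu)=\mathbf E_\mu h\in T(b(\mu))$. This proves iii) and the assertion on multiconvex correspondences.

If i) fails, take $h$ from Theorem 2 and let $T(x)$ be the closed set in (3). The restrictions of $h$ to grids show that $T$ is weakly multiconvex. It has no fixed point, so iii) fails.

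We turn to the last assertion. If all the $X_i$ are polytopes, take $h$ from Definition 3 for the grid of vertices and extend it arbitrarily to $X$. Theorem 1 gives a mean fixed point supported by this grid, and its barycentre is a fixed point of $T$.

If some $X_i$ is not a polytope, put $T(x)=X\setminus\{x\}$. For every grid $G$ there is $z\in X\setminus\operatorname{co}G$, and the constant map $h=z$ shows that $T$ is weakly multiconvex. Clearly $T$ has no fixed point. $\square$

**Remark 2.** Weakly naturally quasi-concave correspondences have weakly convex graphs. Indeed, for $m\ge3$ points, the identity $\sum_kg_k(\lambda_k)=1$ gives $g_j(s)=1-g_l(1-s)=g_k(s)$ for distinct $j,k,l$. The common function $g$ satisfies
$$
g(s)+g(t)=1-g(1-s-t)=g(s+t),
$$
so it is the identity. Smaller sets can be enlarged to three points, unless the domain is a singleton.

Thus, by Theorem 3 with $n=1$, the fixed point theorem for simplices in [9], [10] extends to every body when the values are closed. Without closedness, it extends precisely to the polytopes.

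**Remark 3.** Finite dimension is needed even for $n=1$. The set $\{x\in\mathbb R^{\mathbb N}:x_k\ge0,\ \sum_kx_k\le1\}$ is compact and convex, and the classical affine self-map $x\mapsto(1-\sum_kx_k,x_1,x_2,\dots)$ has no fixed point.

### 4.2. Systems of multiconvex correspondences

On a disc, the obstruction persists for multiconvex correspondences with compact convex values. Let $B=\{(s,t):s^2+t^2\le t\}$.

**Lemma 7.** *There is a multiconvex $M:B\times B\to2^B$, with non-empty compact convex values, such that $x\notin M(x,x)$ for all $x\in B$.*

*Proof.* Write $x=(s,t)$ and $x'=(s',t')$. Put $\rho(0)=1$, and $\rho(x)=1-\|x\|^2/t$ for $x\ne0$. Then $0\le\rho\le1$, and $\rho$ is concave because $\|x\|^2/t$ is convex and positively homogeneous.

Let $\chi(x,x')$ equal $1$ if $x=x'=0$, and $0$ otherwise. It is convex in each variable, since $0$ is an extreme point of $B$. Define
$$
m=(m_1,m_2)=\Big(\frac{s+s'}2,\ \frac{t+t'+2\langle x,x'\rangle}4\Big),
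$$
$$
\Phi=m_2+\tfrac15\big(\rho(x)\rho(x')-(tt')^2\big),\qquad
\Psi=m_1-m_2+\tfrac15(\chi-tt'),
$$
$$
M(x,x')=\{z\in B:z_2\le\Phi,\ z_1-z_2\ge\Psi\}.
$$
In each variable, $m$ is affine, $\Phi$ is concave and $\Psi$ is convex. So $M$ has compact convex values, and its graph is convex in each variable. Consequently it suffices to prove non-emptiness when $x,x'\in\partial B$.

If $x=x'=0$, then $(2/5,1/5)\in M(0,0)$. For the other boundary pairs, let $v=(x+x')/2$. Since $t=\|x\|^2$ and $t'=\|x'\|^2$, we have $m=(v_1,\|v\|^2)$. As $\|v\|^2\le v_2$,
$$
m_1^2+m_2^2\le v_1^2+v_2^2=m_2,
$$
so $m\in B$. Also $m_2\ge v_2^2\ge tt'$ and $m_1-m_2\le1$. These inequalities show that $(1-tt'/5)\,m\in M(x,x')$.

Suppose now that $x\in M(x,x)$, and write $\rho=\rho(x)$. Since $m(x,x)=(s,t-\rho t/2)$, the two defining inequalities become
$$
\frac{\rho t}2\le\frac{\rho^2-t^4}5,\qquad\frac{\rho t}2+\frac{\chi}5\le\frac{t^2}5.
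$$
The second excludes $x=0$, so $t>0$. The first then gives $\rho>0$ and $t\le2\rho/5$, while the second gives $\rho\le2t/5$. This is a contradiction. $\square$

**Theorem 4.** *Let $T_i:X\to2^{X_i}$, $i\in I$, follow a pattern $N$. Assume that:*

i) *each $T_i$ is multiconvex, or weakly multiconvex with closed values;*

ii) *the cycle condition holds.*

*Then there is $x^*\in X$ with $x_i^*\in T_i(x^*)$ for all $i$.*

*Conversely, suppose that all the bodies on some cycle have a disc as an affine image. Then the conclusion fails for some multiconvex correspondences with compact convex values which follow $N$.*

*Proof.* Lemma 6 gives maps $h_i$ which follow $N$ and satisfy (7) for $T_i$. By Theorem 1, $h=(h_i)$ has a mean fixed point $\mu$. Take $x^*=b(\mu)$.

For the converse, let the cycle be $1,\dots,r$, and let $\pi_i:X_i\to B$ be affine surjections. Put
$$
T_1(x)=\pi_1^{-1}\big(M(\pi_1x_1,\pi_rx_r)\big),\qquad
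T_i(x)=\pi_i^{-1}(\pi_{i-1}x_{i-1})\quad(2\le i\le r),
$$
and $T_i(x)=X_i$ for $i>r$. These correspondences have the required properties. At a fixed point, $\pi_1x_1,\dots,\pi_rx_r$ would all equal one point $z$ with $z\in M(z,z)$, contrary to Lemma 7. $\square$

**Remark 4.** Theorem 4 is a characterization when, for instance, each factor is a polytope or an ellipsoid. We do not know whether its converse holds for every cycle of non-polytopes. Theorems 2 and 3 have no such restriction.

## 5. Systems of strong vector quasi-equilibrium problems

For each $i\in I$, let $K_i$ and $Y_i$ be bodies, and let $C_i$ be a closed convex cone in a topological vector space $Z_i$. Put $K=\prod_iK_i$ and $Y=\prod_iY_i$. Consider correspondences
$$
A_i:K\to2^{K_i},\qquad F_i:K\times Y\to2^{Y_i},\qquad f_i:K\times Y\times K_i\to2^{Z_i}.
$$
We look for $(x^*,y^*)\in K\times Y$ such that, for every $i$,
$$
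x_i^*\in A_i(x^*),\qquad y_i^*\in F_i(x^*,y^*),\qquad f_i(x^*,y^*,u)\subset C_i\ \text{ for all }u\in A_i(x^*).\tag{8}
$$
The $F_i$ are the fuzzy constraints of Kim and Tan [6]. Here they may also depend on the unstable state $y$ itself. As in Lin, Chen and Ansari [8] and in [11], we reduce the problem to an abstract economy.

**Theorem 5.** *Let $N$ be a pattern satisfying the cycle condition for $Y_1,\dots,Y_n$. For each $i\in I$, assume that:*

i) *$K_i$ is a polytope, and $A_i$ is upper and lower semicontinuous with closed convex values;*

ii) *$F_i$ depends only on $x$ and $(y_j)_{j\in N_i}$;*

iii) *as a correspondence of $2n$ variables, $F_i$ is multiconvex, or weakly multiconvex with closed values;*

iv) *$f_i$ is lower $(-C_i)$-continuous;*

v) *for all $(x,y)$, $f_i(x,y,\cdot)$ is properly $C_i$-quasiconvex and $f_i(x,y,x_i)\subset C_i$.*

*Then problem* (8) *has a solution.*

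*Proof.* Let $h_i:K\times Y\to Y_i$ be given by Lemma 6 for $F_i$. Apply Lemma 4 to the $2n$ bodies $K_i,Y_i$, using the coordinate map $x_i$ for $K_i$ and the map $h_i$ for $Y_i$. We obtain a grid formed by the vertex sets $G_i$ of the $K_i$ and by finite sets $V_i\subset Y_i$.

A triangulation of $K_i$ without new vertices gives a continuous map $\lambda_i:K_i\to\Delta(G_i)$ with $b(\lambda_i(x_i))=x_i$. Write $\lambda(x)=(\lambda_i(x_i))_i$. For $\nu\in\prod_j\Delta(V_j)$, put
$$
d_i(x,\nu)=\mathbf E_{(\lambda(x),\nu)}h_i-b(\nu_i).
$$
This function is continuous, and it is affine in $\nu_i$. Averaging (2), we get
$$
\min_{\sigma\in\Delta(V_i)}\langle p,d_i(x,\sigma,\nu_{-i})\rangle\le0\quad\text{for all }p,\ x,\ \nu_{-i}.\tag{9}
$$

We form an abstract economy with three agents for each $i$. The first chooses $x_i\in K_i$, has the constraint $A_i$, and has the preference correspondence
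$$
P_i(x,\nu)=\{u\in K_i:f_i(x,b(\nu),u)\not\subset C_i\}.
$$
The second chooses $\nu_i\in\Delta(V_i)$ and prefers strictly smaller values of $\langle p_i,d_i(x,\nu)\rangle$. The third chooses $p_i$ in the closed unit ball of the space containing $Y_i$ and prefers strictly larger values of the same expression. The last two agents are unconstrained, and their preferences clearly satisfy the hypotheses of Lemma 2.

We check these hypotheses for $P_i$. Let $u\in[u_1,u_2]$ and $u\notin P_i(x,\nu)$. By v), $f_i(x,b(\nu),u_k)\subset C_i+C_i=C_i$ for $k=1$ or $k=2$. Hence $P_i$ has convex values. Also $x_i\notin P_i(x,\nu)$, by v).

If $\zeta_0$ lies in the closure of $\{\zeta:f_i(\zeta)\subset C_i\}$, then iv) gives $f_i(\zeta_0)\subset C_i+W$ for every neighbourhood $W$ of $0$. As $C_i$ is closed, $f_i(\zeta_0)\subset C_i$. Hence $P_i$ has an open graph.

Lemma 2 gives an equilibrium $(x^*,\nu^*,p^*)$. Put $y^*=b(\nu^*)$. The equilibrium conditions of the first agents are the first and third requirements in (8). Those of the other agents, together with (9), give
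$$
\|d_i(x^*,\nu^*)\|=\langle p_i^*,d_i(x^*,\nu^*)\rangle=\min_{\sigma\in\Delta(V_i)}\langle p_i^*,d_i(x^*,\sigma,\nu^*_{-i})\rangle\le0.
$$
Therefore, by (7), $y_i^*=\mathbf E_{(\lambda(x^*),\nu^*)}h_i\in F_i(x^*,y^*)$. $\square$

The assumption that the $K_i$ are polytopes cannot be omitted.

**Example 2.** Let $n=1$, $K=B$, $Y=[0,1]$, $A(x)=B$ and $C=[0,\infty)$. With $\rho$ as in the proof of Lemma 7, put $F(x,y)=\{1\}$ if $x=0$, and $F(x,y)=[0,\rho(x)]$ otherwise. The graph of $F$ is convex. Let
$$
g(y)=\big(\sqrt{y-y^2},\,y\big)\in\partial B,\qquad f(x,y,u)=\big\{\|u-g(y)\|^2-\|x-g(y)\|^2\big\}.
$$
All the other assumptions of Theorem 5 hold. A solution would satisfy $x^*=g(y^*)$. But then $F(x^*,y^*)=\{1\}$ if $y^*=0$, and $F(x^*,y^*)=\{0\}$ if $y^*>0$. So there is no solution.

**Remark 5.** In Theorem 5, the fuzzy constraints need not be upper or lower semicontinuous. The solution belongs to $F_i$ itself, whereas the approximation method of [11] places it in the closure of the graph. Moreover, unlike the domains in [11, Section 5.1], the state spaces need not be generated by finitely many points. In exchange, we keep continuity assumptions on $A_i$ and $f_i$.
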